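\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\bf Zero or Exponential: The Optimal Order of Bias Reduction for Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
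A basic question in parametric inference is how far the bias of an estimator can be reduced without losing efficiency. Guerrier, Karemera, Orso and Victoria-Feser (2020) state that, under weak conditions, indirect inference removes the bias entirely once the sample size $n$ is large enough. We show that this statement is false, and we determine when its conclusion can be reached by some estimator. For models with categorical, Poisson and Gaussian components and a polynomial (or suitable rational) parametrization, only two cases occur. If the parametrization remains an embedding for complex parameter values, there is an efficient estimator whose bias is exactly zero for all large $n$. Otherwise, every estimator with bounded moments has maximal bias at least $e^{-Cn}$, and an efficient estimator attains $e^{-cn}$. In the first case, exact unbiasedness extends to replicated regressions with a number of coefficients proportional to $n$, and efficiency holds whenever the leverages vanish. Moreover, an iterative correction then makes any regular initial estimator exactly unbiased without changing it to first order. We apply the criterion to structured covariance models and to the logistic regression.
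\end{abstract}

\section{Introduction}\label{sec:intro}

Estimators in nonlinear models are usually biased, and the bias matters more when the number of parameters grows with the sample size $n$. Many corrections are available, including adjusted score equations (Firth, 1993), the iterative bootstrap (Kuk, 1995), the iterated bootstrap (Hall and Martin, 1988; Koltchinskii, 2022) and Taylor corrections on split samples (see for example Nemirovski, 2000; Koltchinskii and Li, 2023). Their guarantees are of polynomial order in $n$. Chang and Kuchibhotla (2026) go further for infinitely smooth functionals by letting the order of the correction grow with $n$.

Guerrier, Karemera, Orso and Victoria-Feser (2020), hereafter GKOV, set the more ambitious target
\begin{equation}\label{eq:zero}
\big\|\E[\hat\theta]-\theta_0\big\|=\cO(0),
\end{equation}
that is, no bias at all once $n$ exceeds some $n^*$. They define $\hat\theta$ by matching an initial estimator $\tilde\theta$ with its average over $H$ simulated samples. Their Theorem~1 asserts \eqref{eq:zero} whenever the parameter set $\Theta$ is compact and the bias of $\tilde\theta$ is continuously differentiable and polynomially small.

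This assertion is not correct. Let $X_i=\theta\varepsilon_i$, with independent $\varepsilon_i$ uniform on $[1/2,3/2]$, and take $\Theta=[1/4,4]$ and $\theta_0=1$. The sample mean $\tilde\theta=\bar X$ is unbiased, so the assumptions hold. The matching equation has the unique root $\hat\theta=\bar X/\bar\varepsilon^*\in\Theta$, where $\bar\varepsilon^*$ is the mean of the $nH$ simulated errors. Hence, for all $n$ and $H$,
\[
\E[\hat\theta]-\theta_0=\E\left[\frac{(\bar\varepsilon^*-1)^2}{\bar\varepsilon^*}\right]\ge\frac1{18nH}.
\]
The proof in GKOV treats the simulation error at $\hat\theta$ as centred, although $\hat\theta$ depends on the simulations (for this effect see Gouri\'eroux et al., 2000). It also bounds a second moment by the square of a first moment. In the subsequent work of Guerrier et al.\ (2020b) and Zhang et al.\ (2022), property \eqref{eq:zero} is obtained only when the bias of $\tilde\theta$ is affine in $\theta$, as in MacKinnon and Smith (1998). For other consistent initial estimators, their orders in fixed dimension typically range from $n^{-3/2}$ to $n^{-3}$ (see Zhang et al., 2026, for a semiparametric version).

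The aim of this paper is to give a necessary and sufficient condition for \eqref{eq:zero} in a large class of models, and to find the best order when the condition fails. The idea is the following. The expectation of an estimator continues analytically to complex parameter values, and it depends on the parameter only through the density. Unbiasedness on a real neighbourhood therefore forces the density to determine the parameter at complex values as well. We show that this obstruction is the only one. The smallest maximal bias of an efficient estimator with bounded moments is
\begin{equation}\label{eq:dich}
\begin{cases}
0\ \text{ for all large }n, & \text{if the model is complex identifiable},\\
\text{between } e^{-Cn}\text{ and }e^{-cn}, & \text{otherwise}.
\end{cases}
\end{equation}
The condition involves only the parametrization, and nothing is assumed about the form of a bias function.

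The closest results on exact unbiasedness concern exponential families. Unbiased estimators in full families are classically obtained by inverting a Laplace transform (Washio et al., 1956). Portnoy (1977) proved that, in regular full families, the best unbiased estimator is efficient provided that an unbiased estimator exists. Efficiency can fail outside this setting (Pfanzagl, 1993). Kagan and Palamodov (1967) and Linnik (1968) used algebraic and complex analytic methods to study minimum variance estimators and similar tests in curved families. For impossibility results, see Doss and Sethuraman (1989), Liu and Brown (1993), and the analytic continuation argument of Kamath et al.\ (2023). To our knowledge, the existence criterion, its sufficiency for efficient unbiased estimation in curved families, and the dichotomy \eqref{eq:dich} are new.

Section~\ref{sec:setup} describes the models and the criterion. Section~\ref{sec:main} states the results, and Section~\ref{sec:appl} applies them to Gaussian and discrete models. The proofs are in the appendix.

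\section{Mathematical Setup}\label{sec:setup}

An observation $X$ consists of three independent blocks, any of which may be absent: a categorical variable, a vector of independent Poisson counts, and a Gaussian vector $N_q(\mu,\Sigma)$. Let $u$ collect the category probabilities (all but one), the Poisson means and $\mu$. We write $w=(u,\Sigma)$, let $d$ be its number of free entries, and denote the density of $X$ by $f_w$. The real values of $w$ with positive probabilities, positive Poisson means and $\Sigma\succ0$ form a set $\cD_+$. These densities form a full exponential family, with minimal canonical statistic $t(X)$. The formula for $f_w$ remains meaningful and integrable on the convex domain
\[
\cD=\{(u,\Sigma)\in\C^d:\ \re\Sigma\succ0\},
\]
where $\Sigma$ is complex symmetric. Without a Gaussian block, $\cD=\C^d$.

We observe $n$ independent copies of $X$ from the law $F_\theta$ with density $f_{m(\theta)}$, where $\theta\in\Theta\subset\R^p$ and the map $m$ is known. Norms are Euclidean or operator norms, and $Dm$ denotes the Jacobian.

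\begin{Assumption}\label{as:A}
The set $\Theta$ is compact and convex, with non-empty interior. We have $m=P/Q$, where $P:\C^p\to\C^d$ and $Q:\C^p\to\C$ are entire and real on $\R^p$. On $\Theta$, the function $Q$ has no zero, $m$ is injective with values in $\cD_+$, and $Dm$ has rank $p$.
\end{Assumption}

Assumption~\ref{as:A} says that the model is analytic and identifiable, with nonsingular Fisher information. With $\tau(\theta)=\E_\theta[t(X)]$, the score and the information are
\begin{equation}\label{eq:score}
s_\theta(X)=B(\theta)\{t(X)-\tau(\theta)\},\qquad \cI(\theta)=B(\theta)D\tau(\theta),
\end{equation}
where $B(\theta)=D\tau(\theta)^T\Var_\theta\{t(X)\}^{-1}$.

\begin{Assumption}\label{as:B}
The maps $P$ and $Q$ are polynomial. If $z_j\to z$ in $\C^p$ with $Q(z_j)\ne0$ and $Q(z)=0$, then $m(z_j)$ does not converge to a point of $\cD$.
\end{Assumption}

Assumption~\ref{as:B} holds when $m$ is polynomial, when $P$ and $Q$ have no common zero, and when $u$ and $\Sigma^{-1}$ are polynomial in $\theta$. It thus covers the usual parametrizations of linear mixed models, factor models, Gaussian graphical models and latent class models (see Drton and Sullivant, 2007, on algebraic models).

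Let $U$ be the connected component of $\{z\in\C^p:Q(z)\ne0,\ m(z)\in\cD\}$ that contains $\Theta$.

\begin{Definition}
The model is \emph{complex identifiable} if $m:U\to\cD$ is injective, has a Jacobian of rank $p$ everywhere, and is proper (preimages of compact sets are compact).
\end{Definition}

Under Assumption~\ref{as:B}, if $z_j\in U$ and $m(z_j)$ converges in $\cD$, then every finite limit point of $(z_j)$ lies in $U$. Properness can therefore fail only along a sequence with $\|z_j\|\to\infty$. In particular, the model is complex identifiable if some holomorphic map $G$ on $\cD$ satisfies $G\{m(\theta)\}=\theta$ on $\Theta$, because this identity extends to $U$.

We measure the bias of an estimator $\hat\theta=\hat\theta_n$, possibly randomized, by
\[
\cB_n(\hat\theta)=\sup_{\theta\in\Theta}\big\|\E_\theta[\hat\theta]-\theta\big\|.
\]
We call $\hat\theta$ \emph{stable} if $\limsup_n\sup_\Theta\E_\theta\|\hat\theta\|^r<\infty$ for every $r<\infty$. Every estimator with values in $\Theta$ is stable, including that of GKOV, but stable estimators may leave $\Theta$. We call $\hat\theta$ \emph{efficient} if
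\[
\sup_{\theta\in\Theta}\E_\theta\Big\|\hat\theta-\theta-\frac1n\sum_{i=1}^n\cI(\theta)^{-1}s_\theta(X_i)\Big\|^2=\cO(n^{-2}).
\]
In that case $\sqrt n(\hat\theta-\theta)$ converges to $N\{0,\cI(\theta)^{-1}\}$, in law and in second moments.

\section{Main Results}\label{sec:main}

Our main result decides whether the target \eqref{eq:zero} can be reached, and gives the optimal order when it cannot.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:A} and~\ref{as:B} hold.
\begin{enumerate}
\item[(i)] If the model is complex identifiable, there are an integer $n^*$ and a stable, efficient estimator with $\cB_n(\hat\theta)=0$ for all $n\ge n^*$.
\item[(ii)] Otherwise, there are constants $c,C>0$, depending only on the model, such that every stable estimator has $\cB_n(\hat\theta)\ge e^{-Cn}$ for all large $n$, and some stable, efficient estimator has $\cB_n(\hat\theta)\le e^{-cn}$ for all large $n$.
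\end{enumerate}
If $m$ is not injective on $U$, or if $Dm$ loses rank somewhere on $U$, the conclusion of (ii) holds under Assumption~\ref{as:A} alone.
\end{Theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Most of the work lies in part (i), where a qualitative property of $m$ must be turned into an estimator with finite moments. The theorem exhibits a gap. If some stable estimator has a bias smaller than every exponential, even along a subsequence, then the bias can be removed entirely at no first-order cost in variance. We do not determine the best constants $c$ and $C$.

GKOV also aim at settings where the dimension diverges. To treat these, let the parameter depend on covariates. For $i=1,\dots,N$ we observe $k$ replicates from $F_{Z_i\beta}$, all independent, so that $n=Nk$. The $Z_i$ are known $p\times p_n$ matrices with $\sum_iZ_i^TZ_i$ nonsingular, and $\beta$ ranges over the vectors for which every $Z_i\beta$ lies in $\Theta$. The information and the largest leverage are
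\[
\cI_n=k\sum_iZ_i^T\cI(Z_i\beta)Z_i,\qquad
h=\max_i\Big\|Z_i\Big(k\sum_lZ_l^TZ_l\Big)^{-1}Z_i^T\Big\|.
\]

\begin{Proposition}\label{prop:high}
Let Assumptions~\ref{as:A} and~\ref{as:B} hold, and let the model be complex identifiable. There are constants $k^*$ and $C$, independent of $N$, $p_n$ and the design, such that for $k\ge k^*$ some estimator $\hat\beta$ satisfies, for all $\beta$ and all $s\ne0$,
\[
\E_\beta[\hat\beta]=\beta,\qquad
\left|\frac{\Var_\beta(s^T\hat\beta)}{s^T\cI_n^{-1}s}-1\right|\le Ch^{1/2}.
\]
Along any sequence with $h\to0$, the ratio $s^T(\hat\beta-\beta)/(s^T\cI_n^{-1}s)^{1/2}$ converges in law to $N(0,1)$.
\end{Proposition}

The proof is in Appendix~\ref{app:high}. The number of replicates may stay fixed, so exact unbiasedness holds with $p_n$ proportional to $n$. When the leverages are comparable, $h$ is of order $p_n/n$, and efficiency requires only $p_n/n\to0$.

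One may prefer to start from a given estimator $\tilde\theta$, and to avoid the construction used in the proof of Theorem~\ref{thm:main}. Let $\vartheta$ have the uniform prior on $\Theta$, put $\theta^{(0)}=\tilde\theta$, and define
\begin{equation}\label{eq:iter}
\theta^{(j+1)}=\theta^{(j)}-\E\big[b^{(j)}(\vartheta)\mid X_1,\dots,X_n\big],\qquad
b^{(j)}(\theta)=\E_\theta[\theta^{(j)}]-\theta.
\end{equation}
This is the iterated parametric bootstrap with a posterior average in place of the plug-in value. It is an instance of the iteration of Landweber (1951), used for panel data by Dhaene and Weidner (2023) and Beyhum et al.\ (2026). Let $\|\cdot\|_*$ be the $L^2$ norm under the joint law of $\vartheta$ and the data. We call a non-randomized $\tilde\theta$ \emph{regular} if $\|\tilde\theta\|_*<\infty$ and
\[
\Big\|\tilde\theta-\vartheta-\frac1n\sum_{i=1}^n\psi_\vartheta(X_i)\Big\|_*=o(n^{-1/2}),
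\]
where $\|\psi_\vartheta(X)\|_*<\infty$, $\E_\theta[\psi_\theta]=0$ and $\E_\theta[\psi_\theta s_\theta^T]=I_p$.

\begin{Proposition}\label{prop:iter}
Let Assumptions~\ref{as:A} and~\ref{as:B} hold, let the model be complex identifiable, and let $\tilde\theta$ be regular. For $n\ge n^*$, the sequence \eqref{eq:iter} converges in $\|\cdot\|_*$ to an estimator $\theta^{(\infty)}$ with $\cB_n(\theta^{(\infty)})=0$. Moreover, $\|\theta^{(\infty)}-\tilde\theta\|_*=o(n^{-1/2})$.
\end{Proposition}

The proof is in Appendix~\ref{app:iter}. The threshold $n^*$ does not depend on $\tilde\theta$, and the bias of $\tilde\theta$ need not be affine. The proposition concerns exact expectations. We do not study the Monte Carlo error or the speed of convergence of \eqref{eq:iter}.

\section{Application to Gaussian and Discrete Response Models}\label{sec:appl}

In each example, $\Theta$ is any set on which Assumption~\ref{as:A} holds.

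\subsection{Structured Covariance Models}

In the common correlation model, $\Sigma_{jj}=\sigma_j^2$ with $\sigma_j>0$, and $\Sigma_{jl}=\gamma\sigma_j\sigma_l$ for $j\ne l$. Diagonal entries have positive real part on $\cD$. Hence $\sigma_j=\Sigma_{jj}^{1/2}$ and $\gamma=\Sigma_{12}/(\sigma_1\sigma_2)$ define a holomorphic left inverse of $m$, and Theorem~\ref{thm:main}(i) applies. The same holds for the separable model $\Sigma=\Sigma'\otimes\Sigma''$ with $\Sigma''_{11}=1$. Indeed, $\Sigma'$ is a submatrix of $\Sigma$, and $\Sigma''$ is a submatrix divided by $\Sigma_{11}$.

For the Gaussian random intercept model, the answer depends on the parametrization. Write $\Sigma=v(I_q+\gamma\mathbf 1\mathbf 1^T)$. Then $v=(\Sigma_{11}+\Sigma_{22})/2-\Sigma_{12}$ has positive real part on $\cD$, and $\gamma=\Sigma_{12}/v$. The error variance and the variance ratio thus have an efficient, exactly unbiased estimator. If instead $\Sigma=vI_q+\sigma^2\mathbf 1\mathbf 1^T$ with $\theta=(v,\sigma)$, the Jacobian loses rank at points of $U$ with $\sigma=0$. The optimal bias is then exponential, even though these points lie outside $\Theta$. The same conclusion holds for factor loadings, because the Jacobian loses rank where the loadings vanish.

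\subsection{Categorical and Binary Responses}

In the ABO blood group model with allele frequencies $a$, $b$ and $o=1-a-b$, the phenotypes O, A and B have probabilities $o^2$, $(1-b)^2-o^2$ and $(1-a)^2-o^2$. Here $U=\C^2$, and $(a,b)=(0,0)$ and $(2,0)$ have the same image. The optimal bias is therefore exponential.

Finally, consider the models studied by GKOV. For a logistic regression with an intercept, let $X$ be the vector of responses at a fixed design of full rank, replicated $n$ times. Then $U$ is the complement of the zero set of an entire function, and $m$ is unchanged when $2\pi\mathrm i$ is added to the intercept. By the last statement of Theorem~\ref{thm:main}, the optimal bias is again exponential.

Exact unbiasedness also fails for every other fixed design, with or without a random intercept. The expectation of an estimator is a finite linear combination of outcome probabilities, so it is a bounded analytic function of any one regression coefficient. It can equal that coefficient only on a discrete set. Thus, whatever the estimator, at almost every parameter value the bias is non-zero for all $n$.

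\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Lemmas~\ref{lem:ext} to~\ref{lem:step} give part (i), and Lemmas~\ref{lem:low} and~\ref{lem:up} give part (ii). Positive constants $c$ and $C$ may change from line to line.

For an open set $\Omega\subset\C^a$, let $\rho_\Omega(z)=1+\|z\|+1/\dist(z,\partial\Omega)$, the last term being zero if $\Omega=\C^a$. We write $\rho=\rho_\cD$. A function is \emph{tempered} on $\Omega$ if it is holomorphic and bounded by $C\rho_\Omega^C$. By Cauchy's estimates, its derivatives are then tempered. By the mean value inequality, a holomorphic $G$ with $\int|G|^2\rho_\Omega^{-C}<\infty$ is tempered. If $\Omega$ is pseudoconvex, $\log\rho_\Omega$ is plurisubharmonic. We use three known facts.

\begin{enumerate}
\item[(F1)] Let $f$ and $\sigma\ge1$ be semialgebraic functions on a semialgebraic set. If $f$ is bounded on each set $\{\sigma\le R\}$, then $|f|\le C\sigma^C$. Indeed, $R\mapsto\sup_{\sigma\le R}|f|$ is semialgebraic and hence grows polynomially (Bochnak et al., 1998, Section~2.6).
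\item[(F2)] If $g_1,\dots,g_l$ are tempered on a pseudoconvex set $\Omega$ and $\sum|g_j|\ge c\rho_\Omega^{-C}$, then $\sum a_jg_j=1$ for some tempered $a_j$ (H\"ormander, 1967, Theorem~1).
\item[(F3)] Let $\Omega$ be pseudoconvex, $\varphi$ plurisubharmonic, and $f$ a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$. Then $\bar\partial v=f$ has a solution with $\int|v|^2e^{-\varphi}(1+\|z\|^2)^{-2}<\infty$ (H\"ormander, 1990, Theorem~4.4.2).
\end{enumerate}

The first lemma is an extension theorem with growth control. Such theorems are classical for algebraic varieties in $\C^d$ (Bj\"ork, 1974). Here $m(U)$ may be only one branch of a variety inside $\cD$, and other branches may cross it. We separate the branches by induction on the dimension.

\begin{Lemma}\label{lem:ext}
Under the hypotheses of Theorem~\ref{thm:main}(i), there is a tempered $G:\cD\to\C^p$ with $G\{m(z)\}=z$ on $U$.
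\end{Lemma}

\begin{proof}
The set $U$ is semialgebraic and pseudoconvex, and $W=m(U)$ is a closed complex submanifold of $\cD$. Put $\sigma=\rho\circ m$. Both $\sigma$ and $\rho_U$ are continuous with compact sublevel sets in $U$. By (F1), each is bounded by a constant times a power of the other.

\medskip\noindent\emph{Step 1: a left inverse near $W$.}
This step is a quantitative form of the retraction of Docquier and Grauert (1960). The $p\times p$ minors $\Delta_j$ of $Dm$ have no common zero on $U$. By (F1) and (F2), $\sum a_j\Delta_j=1$ with tempered $a_j$. Cramer's rule gives tempered matrices $L_j$ with $L_jDm=\Delta_jI_p$. Thus $L=\sum a_jL_j$ is tempered and $L\,Dm=I_p$.

For a large integer $\kappa\ge4$, the number $\lambda=\lambda(z)=\kappa\sigma(z)^\kappa$ has the following properties for every $z\in U$. The ball of radius $1/\lambda$ about $z$ lies in $U$, and $Dm$, $L$ and $DL$ are bounded by $\lambda$ on it. Moreover, for $z'\in U$,
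\begin{equation}\label{eq:invlip}
\|m(z')-m(z)\|\le1/\lambda\quad\Longrightarrow\quad\|z'-z\|\le\lambda\|m(z')-m(z)\|.
\end{equation}
To obtain \eqref{eq:invlip}, note that $\|z'-z\|/\|m(z')-m(z)\|$ is bounded for $z\ne z'$ in a compact subset of $U$, since $m$ is an injective immersion. Apply (F1) with $\sigma(z)+\sigma(z')$, and observe that the premise implies $\sigma(z')\le2\sigma(z)$.

Let $O_z\subset\cD$ be the open ball of radius $\lambda^{-5}$ about $m(z)$. For $w\in O_z$, consider $\Phi(y)=y+L(y)\{w-m(y)\}$ on the ball $\|y-z\|\le\lambda^{-3}$. Since $L\,Dm=I_p$,
\[
\|D\Phi(y)\|\le\lambda\|w-m(y)\|\le2/\lambda\le1/2,\qquad\|\Phi(z)-z\|\le\lambda^{-4}.
\]
Hence $\Phi$ has a unique fixed point $F_z(w)$ in this ball, and $\|F_z(w)-z\|\le2\lambda^{-4}$. As a uniform limit of iterates, $F_z$ is holomorphic. Clearly $F_z\{m(z)\}=z$.

Suppose that $w\in O_z\cap O_{z'}$ with $\lambda(z')\ge\lambda(z)=\lambda$. Then \eqref{eq:invlip} gives $\|z'-z\|\le2\lambda^{-4}$. Hence $\|F_{z'}(w)-z\|\le4\lambda^{-4}\le\lambda^{-3}$, and $F_{z'}(w)=F_z(w)$ by uniqueness. We obtain a holomorphic map $F$ on the open semialgebraic set $\cN=\bigcup_zO_z$, with $F\{m(z)\}=z$ and $\|F\|\le C\rho^C$.

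If $p=d$, then $W$ is open and closed in $\cD$, so $W=\cD$ and we take $G=F$. If $p<d$, the lemma follows from the next claim, applied to the Zariski closure of $W$, which has dimension $p$.

\medskip\noindent\emph{Claim.}
For every algebraic set $V\subsetneq\C^d$ and every integer $\nu\ge1$, there is a tempered $G$ on $\cD$ such that $F-G$ vanishes to order at least $\nu$ at each point of $W\cap V$.

\medskip
We argue by induction on $e=\dim V$. For $V=\emptyset$, take $G=0$.

\medskip\noindent\emph{Step 2: separating the branches.}
Decompose $m^{-1}(V)$, an algebraic subset of $\{Q\ne0\}$, into irreducible components. Let $V'\subset V$ be the union of the singular locus of $V$, the components of $V$ of dimension less than $e$, and the Zariski closures of the images of the components of $m^{-1}(V)$ of dimension less than $e$. Then $\dim V'<e$. Near a point of $(W\cap V)\setminus V'$, the set $V$ is a manifold of dimension $e$, and $W\cap V$ is an analytic subset of it of the same dimension. Therefore $V\subset W$ near such a point.

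Put $E=W\cap V'$. It follows that
\[
A_1=(W\cap V)\setminus E,\qquad A_0=\{(V\cap\cD)\setminus W\}\cup(\cD\setminus\cN)
\]
are disjoint and relatively closed in $\cD\setminus E$. Let $d_0$, $d_1$ and $d_E$ be the distances to $A_0$, $A_1$ and $E$, each truncated at $1$. On $\cD\setminus E$ define
\[
\eta=\frac{d_0}{d_0+d_1},\qquad\chi=\min\{1,\max(0,3\eta-1)\},\qquad\Gamma=\{1/3\le\eta\le2/3\}.
\]
The function $\chi$ is locally Lipschitz. It equals $1$ near $A_1$ and $0$ near $A_0$. Its gradient vanishes off $\Gamma$ and is at most $3/(d_0+d_1)$. Also $\Gamma\subset\cN\setminus V$.

Let $g$ be a vector of polynomials with zero set $V$. The sublevel sets of $\rho+1/d_E$ in $\Gamma$ are compact. By (F1), there is an integer $M\ge d+\nu$ such that
\begin{equation}\label{eq:loj}
(d_0+d_1)^{-1}\|g\|^{-(d+\nu)}\le C(\rho+1/d_E)^M\quad\text{on }\Gamma.
\end{equation}
By the induction hypothesis, there is a tempered $G'$ such that $F-G'$ vanishes to order at least $M$ on $E$. Then
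\begin{equation}\label{eq:schwarz}
\|F-G'\|\le C\rho^Cd_E^M\quad\text{on }\cN.
\end{equation}
Indeed, this is immediate where $2d_E\ge\{\kappa(2\rho)^\kappa\}^{-5}$. At any other point $w$, choose $m(z)\in E$ within distance $2d_E(w)$ of $w$. Then $\sigma(z)\le2\rho(w)$ and $w\in O_z$, and the Schwarz lemma on $O_z$ gives \eqref{eq:schwarz}.

\medskip\noindent\emph{Step 3: restoring holomorphy.}
Let $\omega=\chi(F-G')$ on $\cN\setminus E$, and $\omega=0$ elsewhere in $\cD$. By \eqref{eq:loj} and \eqref{eq:schwarz}, almost everywhere on $\cN$,
\[
\|F-G'\|\,\|\nabla\chi\|\le C\rho^C\|g\|^{d+\nu}.
\]
The map $\omega$ is continuous and vanishes on $E$. Off $E$ it is locally Lipschitz, with a gradient that stays bounded near each point of $E$. Hence $\omega$ is locally Lipschitz on $\cD$, and $\|\bar\partial\omega\|\le C\rho^C\|g\|^{d+\nu}$ almost everywhere.

Apply (F3) to each coordinate, with $\varphi=2(d+\nu)\log\|g\|+C'\log\rho$ and $C'$ large. We obtain $v$ with $\bar\partial v=\bar\partial\omega$ and
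\begin{equation}\label{eq:L2}
\int_\cD\|v\|^2\|g\|^{-2(d+\nu)}\rho^{-C'-4}<\infty.
\end{equation}
The map $G=G'+\omega-v$ is holomorphic. It is tempered, because $\|g\|\le C\rho^C$ and so $\int\|G\|^2\rho^{-C}<\infty$ for some $C$.

Let $w_0\in W\cap V$. Near $w_0$ we have $F-G=(1-\chi)(F-G')+v$ almost everywhere. The first term is zero near $w_0$ if $w_0\in A_1$, and is $\cO(\|w-w_0\|^M)$ if $w_0\in E$. Since $\|g(w)\|\le C\|w-w_0\|$ locally, \eqref{eq:L2} shows that $\|F-G\|^2\|w-w_0\|^{-2(d+\nu)}$ is integrable near $w_0$. This forces the holomorphic map $F-G$ to vanish to order at least $\nu$ at $w_0$, which proves the claim.
\end{proof}

\begin{Lemma}\label{lem:pilot}
Under the hypotheses of Theorem~\ref{thm:main}(i), for all large $k$ there is an estimator $T_k$, based on $k$ observations, such that $\E_\theta[T_k]=\theta$ and $\E_\theta\|T_k-\theta\|^2\le C/k$ on $\Theta$. The sequence $(T_k)$ is stable.
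\end{Lemma}

\begin{proof}
Take $G$ from Lemma~\ref{lem:ext}. By Liouville's theorem, each coordinate of $G$ is a finite sum of terms $u^\alpha G_\alpha(\Sigma)$, with $G_\alpha$ tempered on $\{\re\Sigma\succ0\}$. A monomial $u^\alpha$ is estimated without bias by a product of coordinates of $t(X)$ taken from distinct observations.

For $G_\alpha$ we use the classical Laplace inversion. From $\ell+1$ further observations, form the Wishart matrix $S$. With $K=\Sigma^{-1}$, its density is
\[
c_\ell\det(K)^{\ell/2}\det(S)^{(\ell-q-1)/2}e^{-\tr(KS)/2}.
\]
Inversion is a semialgebraic homeomorphism of $\{\re K\succ0\}$, so $G_\alpha(K^{-1})$ is tempered by (F1). For real $K_0\succ0$, put
\[
\Psi(S)=\int e^{\tr(KS)/2}G_\alpha(K^{-1})\det(K)^{-\ell/2}\,dY,\qquad K=K_0+\mathrm iY,
\]
where $Y$ ranges over the real symmetric matrices. Substitute $Y=K_0^{1/2}Y'K_0^{1/2}$, which has Jacobian $\det(K_0)^{(q+1)/2}$, and use $|\det K|\ge\det(K_0)(1+\|Y'\|^2)^{1/2}$. For large $\ell$ the integral converges absolutely, and
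\begin{equation}\label{eq:psi}
|\Psi(S)|\le C_\ell\,e^{\tr(K_0S)/2}\det(K_0)^{-(\ell-q-1)/2}(\|K_0\|+\|K_0^{-1}\|)^M,
\end{equation}
with $M$ independent of $\ell$. By Cauchy's theorem, $\Psi$ does not depend on $K_0$.

If $v^TSv<0$ for some $v$, take $K_0=I_q+xvv^T$ in \eqref{eq:psi} and let $x\to\infty$. This gives $\Psi(S)=0$. Together with \eqref{eq:psi} at $K/2$, it shows that $e^{-\tr(KS)/2}\Psi(S)$ is integrable for real $K\succ0$. By Fourier inversion, its integral is a fixed positive multiple of $G_\alpha(K^{-1})\det(K)^{-\ell/2}$. Hence a constant multiple of $\Psi(S)\det(S)^{-(\ell-q-1)/2}$ is unbiased for $G_\alpha(\Sigma)$. By \eqref{eq:psi} with $K_0=S^{-1}$, this estimator is bounded by $C_\ell(\|S\|+\|S^{-1}\|)^M$. Any given moment of this bound is finite, uniformly on $m(\Theta)$, once $\ell$ is large.

Thus, for every $r\ge2$, there is an estimator $T^{[r]}$, based on a fixed number of observations, that is unbiased for $\re G(w)$ on all of $\cD_+$ and has bounded $r$th moment on $m(\Theta)$. Let $T_k$ be the conditional expectation of $T^{[2]}$ given $\sum_{i\le k}t(X_i)$. This statistic is sufficient and complete over $\cD_+$. Therefore $T_k$ is also the conditional expectation of the average of $T^{[2]}$ over disjoint blocks and, for large $k$, of $T^{[r]}$. Jensen's inequality gives the variance bound and stability.
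\end{proof}

The next lemma turns $T_k$ into an estimator with a prescribed linear part, while keeping it unbiased. Evaluating multilinear forms at independent unbiased estimators is an idea used by Nemirovski (2000) and Koltchinskii and Li (2023). We work in the regression setting of Proposition~\ref{prop:high}, normalized so that $\sum_iZ_i^TZ_i=I$. Then $h=\max_i\|Z_i\|^2/k$. In this lemma, $t(X)$ may be any vector of polynomials in the canonical statistic, and $\tau(\theta)$ is its mean.

\begin{Lemma}\label{lem:step}
Let the hypotheses of Theorem~\ref{thm:main}(i) hold. Let $B$ be a Lipschitz matrix function such that $J=B\,D\tau$ is symmetric and positive definite on $\Theta$. Write $\theta_i=Z_i\beta$, let $\bar t_i$ be the average of $t$ at design point $i$, and put
\[
\cJ=\sum_iZ_i^TJ(\theta_i)Z_i,\qquad
\Lambda=\cJ^{-1}\sum_iZ_i^TB(\theta_i)\{\bar t_i-\tau(\theta_i)\}.
\]
There are $k^*$ and $C$, independent of the design and of $\beta$, such that for $k\ge k^*$ some unbiased estimator $\hat\beta$ satisfies $\E\{s^T(\hat\beta-\beta-\Lambda)\}^2\le Ch/k$ whenever $\|s\|=1$. If $N=1$ and $Z_1=I_p$, this estimator is stable.
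\end{Lemma}

\begin{proof}
The moments of the canonical statistic are polynomials in $w$. Hence $\tau=P_1/Q_1$, with $P_1$ polynomial and $Q_1$ a power of $Q$. Let $r\ge1$ bound the degree in $\theta$ of $Q_1(\theta)t-P_1(\theta)$, and let $\Pi(t,\theta^1,\dots,\theta^r)$ be its polar form. That is, $\Pi$ is affine in each argument, symmetric in the $\theta^l$, and equal to $Q_1(\theta)t-P_1(\theta)$ when all $\theta^l=\theta$.

Split the replicates at each design point, in the same way, into folds $0,\dots,r+1$ whose sizes differ by at most one. Let $T_{il}$ be the estimator of Lemma~\ref{lem:pilot} on fold $l$ at point $i$, and put $\beta^l=\sum_iZ_i^TT_{il}$. The errors $\delta^l=\beta^l-\beta$ are independent and centred, with covariance at most $(C/k)I$. Let $\bar\theta_i$ be the projection of $Z_i\beta^{r+1}$ onto $\Theta$, and let $\bar\cJ=\sum_iZ_i^TJ(\bar\theta_i)Z_i$. The eigenvalues of $\cJ$ and $\bar\cJ$ lie in $[c,C]$. With $\bar t_{i0}$ the average of $t$ on fold $0$, define
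\[
\hat\beta^0=\frac1r\sum_{l=1}^r\beta^l+\bar\cJ^{-1}\sum_iZ_i^T\frac{B(\bar\theta_i)}{Q_1(\bar\theta_i)}\,\Pi(\bar t_{i0},Z_i\beta^1,\dots,Z_i\beta^r).
\]
Given fold $r+1$, each value of $\Pi$ has mean $Q_1(\theta_i)\tau(\theta_i)-P_1(\theta_i)=0$. Thus $\hat\beta^0$ is unbiased.

Put $\xi_i=\bar t_{i0}-\tau(\theta_i)$ and $\bar\delta=r^{-1}\sum_{l=1}^r\delta^l$. Expanding the polar form gives
\[
\Pi(\bar t_{i0},Z_i\beta^1,\dots,Z_i\beta^r)=Q_1(\theta_i)\{\xi_i-D\tau(\theta_i)Z_i\bar\delta\}+R_i.
\]
Here $R_i$ is a sum of multilinear terms with bounded coefficients, one for each subset of at least two of $\xi_i,Z_i\delta^1,\dots,Z_i\delta^r$. Let $a=\cJ^{-1}s$, $\bar a=\bar\cJ^{-1}s$ and $B_i=B(\bar\theta_i)Q_1(\theta_i)/Q_1(\bar\theta_i)$. Let $\Lambda^0$ be $\Lambda$ computed on fold $0$. Then
\begin{align}
s^T(\hat\beta^0-\beta-\Lambda^0)
={}&\sum_i\{\bar a^TZ_i^TB_i-a^TZ_i^TB(\theta_i)\}\xi_i\notag\\
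&+\sum_i\bar a^TZ_i^T\{J(\bar\theta_i)-B_iD\tau(\theta_i)\}Z_i\bar\delta
+\sum_i\bar a^TZ_i^T\frac{B(\bar\theta_i)}{Q_1(\bar\theta_i)}R_i.\label{eq:three}
\end{align}

The normalization gives $\|\sum_iZ_i^Tv_i\|^2\le\sum_i\|v_i\|^2$. Hence, for random vectors $v_i$ independent of the fold concerned,
\begin{equation}\label{eq:key}
\E\Big(\sum_iv_i^T\xi_i\Big)^2\le\frac Ck\sum_i\E\|v_i\|^2,\qquad
\E\Big(\sum_iv_i^TZ_i\delta^l\Big)^2\le\frac Ck\sum_i\E\|v_i\|^2.
\end{equation}
We also have $\E\|Z_i\delta^l\|^2\le Ch$. Therefore $e_i=\|\bar\theta_i-\theta_i\|$ satisfies $e_i\le C$ and $\E e_i^2\le Ch$. From $\bar a-a=\bar\cJ^{-1}(\cJ-\bar\cJ)a$ we obtain
\begin{gather*}
\E\|\bar a-a\|^2\le C\sum_i\E[e_i^2]\,\|Z_ia\|^2\le Ch,\\
\sum_i\E\big[e_i^2\|Z_i\bar a\|^2\big]\le2\sum_i\E[e_i^2]\,\|Z_ia\|^2+C\,\E\|\bar a-a\|^2\le Ch.
\end{gather*}
Both $B_i-B(\theta_i)$ and $J(\bar\theta_i)-B_iD\tau(\theta_i)$ have norm at most $Ce_i$. By \eqref{eq:key}, the first two sums in \eqref{eq:three} thus have second moment at most $Ch/k$.

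In the third sum, treat each subset separately. Apply \eqref{eq:key} to the factor $\xi_i$ if it is present, and to one factor $Z_i\delta^l$ otherwise. At least one further independent factor $Z_i\delta^{l'}$ remains. Since $h\le1$, we get $\sum_i\E\|v_i\|^2\le Ch\sum_i\E\|Z_i\bar a\|^2\le Ch$, and the bound is again $Ch/k$.

Finally, rotate the roles of the folds, and average the resulting estimators with weights proportional to the size of the fold in role $0$. The same average of the linear terms is $\Lambda$, which proves the bound. For $N=1$, the estimator is a polynomial with bounded coefficients in sample means and stable estimators, so it is stable.
\end{proof}

The lower bound follows the pattern of Bernstein's converse theorem in polynomial approximation.

\begin{Lemma}\label{lem:low}
Let Assumption~\ref{as:A} hold. Suppose that $m$ is not injective on $U$, or that $Dm$ loses rank on $U$, or that Assumption~\ref{as:B} holds and $m$ is not proper. Then there is $C$ such that every stable estimator has $\cB_n(\hat\theta)\ge e^{-Cn}$ for all large $n$.
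\end{Lemma}

\begin{proof}
We first find $c>0$ and compact sets $\mathcal C\subset U$ and $\mathcal K_0\subset\cD$, with $m(\mathcal C)\subset\mathcal K_0$, such that every map $\pi$ holomorphic near $\mathcal K_0$ satisfies
\begin{equation}\label{eq:obs}
\sup_{z\in\mathcal C}\|b(z)\|\ge c,\qquad\text{where }b(z)=\pi\{m(z)\}-z.
\end{equation}
If $m(z)=m(z')$ with $z\ne z'$, then $b(z)-b(z')=z'-z$, and we take $\mathcal C=\{z,z'\}$. If $Dm(z)v=0$ with $v\ne0$, then $Db(z)v=-v$. We take a small closed ball about $z$ and use Cauchy's estimate.

In the third case, there are $z_j\in U$ with $\|z_j\|\to\infty$ and $m(z_j)\to w\in\cD$. By the curve selection lemma, every point in the closure of a semialgebraic set is the endpoint of an analytic arc in that set (Bochnak et al., 1998, Section~8.1). Apply this to the point $(0,w)$ and the set $\{(z/\|z\|^2,m(z)):z\in U,\ z\ne0\}$. We obtain a convergent Laurent series $z(\zeta)=\sum_{j\ge-l}a_j\zeta^j$, with $l\ge1$ and $a_{-l}\ne0$, such that $z(\zeta)\in U$ for small $\zeta>0$ and $m\{z(\zeta)\}\to w$ as $\zeta\downarrow0$. The meromorphic map $m\{z(\zeta)\}$ is therefore holomorphic at $0$, and it sends a small closed disc into $\cD$. The punctured disc is connected, so $z(\cdot)$ sends it into $U$. Since $\pi[m\{z(\zeta)\}]$ is holomorphic on the disc, the coefficient of $\zeta^{-l}$ in $b\{z(\zeta)\}$ is $-a_{-l}$. Cauchy's estimate gives \eqref{eq:obs}, with $\mathcal C$ the image of the boundary circle in $U$ and $\mathcal K_0$ the image of the disc in $\cD$.

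Now choose a connected open set $U'\supset\Theta\cup\mathcal C$ with compact closure in $U$. Let $\mathcal K\subset\cD$ be a compact neighbourhood of $\mathcal K_0\cup m(U')$. Fix $\theta_0\in\Theta$, and put $R(x)=\sup_{w\in\mathcal K}|f_w(x)|/f_{m(\theta_0)}(x)$. The categorical factor of this ratio is bounded, and the Poisson factors grow at most exponentially. The Gaussian factor of $|f_w|$ is at most $Ce^{-c\|x\|^2}$, because $\re\Sigma^{-1}\succ0$ on $\cD$. Hence $R\in L^{r'}(F_{\theta_0})$ for some $r'>1$.

By conditioning on the data, we may assume that $\hat\theta$ is not randomized. H\"older's inequality, stability and dominated convergence show that, for large $n$,
\[
\pi_n(w)=\int\hat\theta(x_1,\dots,x_n)\prod_{i=1}^nf_w(x_i)
\]
is holomorphic in the interior of $\mathcal K$, and that $b_n(z)=\pi_n\{m(z)\}-z$ is bounded by $C^n$ on $U'$. The constant $C$ does not depend on the estimator. On $\Theta$, the map $b_n$ is the bias.

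Since $\Theta$ contains a real cube, there is $\gamma\in(0,1)$ such that every bounded holomorphic map $b$ on $U'$ satisfies
\[
\sup_{\mathcal C}\|b\|\le\Big(\sup_\Theta\|b\|\Big)^\gamma\Big(\sup_{U'}\|b\|\Big)^{1-\gamma}.
\]
This is the two-constants theorem. It follows from its one-variable form, applied in each coordinate, and the three-circles theorem along a finite chain of balls. With \eqref{eq:obs}, it gives $c\le\cB_n(\hat\theta)^\gamma C^{n(1-\gamma)}$, which proves the lemma.
\end{proof}

That analyticity allows exponentially accurate polynomial approximation is classical (see Nacu and Peres, 2005, for Bernoulli samples). The last lemma obtains this accuracy together with efficiency and stability. It uses the split-sample Taylor correction of the works cited in Section~\ref{sec:intro}, with an order proportional to $n$ and with truncated terms.

\begin{Lemma}\label{lem:up}
Under Assumption~\ref{as:A}, some stable, efficient estimator has $\cB_n(\hat\theta)\le e^{-cn}$ for all large $n$.
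\end{Lemma}

\begin{proof}
Let $A=\cI^{-1}B$, in the notation of \eqref{eq:score}. For $\bar\theta\in\Theta$, the map $\phi(z)=A(\bar\theta)\{\tau(z)-\tau(\bar\theta)\}$ has Jacobian $I_p$ at $\bar\theta$. It is holomorphic and uniformly bounded on a ball of fixed radius about $\bar\theta$. Its local inverse is therefore
\[
y\mapsto\bar\theta+y+\sum_{j\ge2}g_j[y,\dots,y],
\]
where the $j$-linear maps $g_j$ have norm at most $R^j$. This series sends $\phi(\theta)$ to $\theta$ when $\|\theta-\bar\theta\|\le\delta$. The constants $R$ and $\delta$ do not depend on $\bar\theta$.

Split the sample into halves of sizes $n_1$ and $n_2$, with averages $\bar t_1$ and $\bar t_2$ of $t$. Let $\bar\theta$ be a measurable minimizer of $\|\bar t_1-\tau(\cdot)\|$ over $\Theta$, and put $\Delta=\|\bar\theta-\theta\|$. The map $\tau$ is bi-Lipschitz on $\Theta$, and $t(X)$ is uniformly sub-exponential. Hence $\E\Delta^4\le C/n^2$ and $\Pr(\Delta>\delta)\le Ce^{-cn}$.

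On the second half, put $y_i=A(\bar\theta)\{t(X_i)-\tau(\bar\theta)\}$. Given the first half, these vectors are independent with mean $\phi(\theta)$. By Bernstein's inequality, there is $C_1$ such that $\|\phi(\theta)\|\le C_1\Delta$ and the average of $\ell$ of them has conditional $L^r$ norm at most $C_1(\Delta+\sqrt{r/\ell})$ for $2\le r\le\ell$. Decrease $\delta\le1$ so that $2RC_1\delta\le1/4$.

For each $2\le j\le\delta^2n_2/4$, form $j$ disjoint blocks of size $\ell_j=\lfloor n_2/j\rfloor\ge n_2/(2j)$. Let $Y_j$ be $g_j$ evaluated at the $j$ block averages, and let $\bar y$ be the average of all the $y_i$. Define
\[
\check\theta=\bar\theta+\bar y+\sum_jY_j\,\mathbf 1\{\|Y_j\|\le2^{-j}\}.
\]
Since $\|\check\theta\|\le C(1+\|\bar t_2\|)$, this estimator is stable, and the event $\Delta>\delta$ contributes $\cO(e^{-cn})$ to its first two moments.

Now condition on the first half, with $\Delta\le\delta$. By independence of the blocks,
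\begin{equation}\label{eq:Yj}
\E[Y_j]=g_j[\phi(\theta),\dots,\phi(\theta)],\qquad
\|Y_j\|_{L^r}\le\big\{RC_1\big(\Delta+\sqrt{r/\ell_j}\big)\big\}^j.
\end{equation}
Without the indicators, the bias is the tail of the Taylor series, which is $\cO(4^{-\delta^2n_2/4})$. For $r=\delta^2\ell_j\ge2$, the norm in \eqref{eq:Yj} is at most $4^{-j}$. Therefore
\[
\E\big[\|Y_j\|\mathbf 1\{\|Y_j\|>2^{-j}\}\big]\le2^{-j}\,\E\big(2^j\|Y_j\|\big)^r\le2^{-j}2^{-\delta^2n_2/2},
\]
and the bias of $\check\theta$ is $\cO(e^{-cn})$.

For $r=2$, \eqref{eq:Yj} gives $\sum_j\|Y_j\|_{L^2}\le C\sum_j4^{-j}(\Delta^2+j/n)\le C(\Delta^2+1/n)$. Moreover,
\[
\bar\theta+\bar y-\theta=A(\theta)\{\bar t_2-\tau(\theta)\}+\{A(\bar\theta)-A(\theta)\}\{\bar t_2-\tau(\theta)\}+\cO(\Delta^2).
\]
Unconditionally, $\check\theta-\theta-A(\theta)\{\bar t_2-\tau(\theta)\}$ thus has second moment $\cO(n^{-2})$. Exchange the two halves, and average the two estimators with weights $n_2/n$ and $n_1/n$. The result is efficient.
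\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part (i), apply Lemma~\ref{lem:step} with $N=1$, $Z_1=I_p$, $k=n$ and $B$ as in \eqref{eq:score}. Then $h/k=n^{-2}$. Part (ii) and the last statement follow from Lemmas~\ref{lem:low} and~\ref{lem:up}.
\end{proof}

\section{Proof of Proposition \ref{prop:high}}\label{app:high}

\begin{proof}
The statement is invariant under invertible linear changes of $\beta$ and rescaling of $s$. We may thus assume that $\sum_iZ_i^TZ_i=I$ and $\|s\|=1$. Apply Lemma~\ref{lem:step} with $B$ as in \eqref{eq:score}. Then $\cI_n=k\cJ$ and $\Var(s^T\Lambda)=s^T\cI_n^{-1}s\ge c/k$. Hence
\[
\E\{s^T(\hat\beta-\beta-\Lambda)\}^2\le Ch\Var(s^T\Lambda),
\]
which gives the variance bound because $h\le1$.

With $a=\cJ^{-1}s$, the variable $s^T\Lambda$ is the sum of the independent centred terms $k^{-1}a^TZ_i^Ts_{\theta_i}(X_{il})$. Their third absolute moments add up to at most $Ck^{-2}\sum_i\|Z_ia\|^3\le Ch^{1/2}k^{-3/2}$. Lyapunov's theorem and Slutsky's lemma give the normal limit.
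\end{proof}

\section{Proof of Proposition \ref{prop:iter}}\label{app:iter}

\begin{proof}
Let $\mathcal A$ send an estimator $T$ with $\|T\|_*<\infty$ to the function $\theta\mapsto\E_\theta[T]$. It is a contraction into the $L^2$ space of the prior, and its adjoint $\mathcal A^*$ is the posterior expectation. For $n\ge n^*$, the estimator $\hat\theta$ of Theorem~\ref{thm:main}(i) is unbiased and has bounded variance. The iteration \eqref{eq:iter} gives
\[
\theta^{(j)}-\hat\theta=(I-\mathcal A^*\mathcal A)^j(\tilde\theta-\hat\theta).
\]
By the spectral theorem, the right side converges to the orthogonal projection of $\tilde\theta-\hat\theta$ onto $\ker\mathcal A$. Thus $\theta^{(\infty)}$ exists. It is the estimator closest to $\tilde\theta$ among those that are unbiased at almost every $\theta$.

The estimator $\theta^{(\infty)}$ is square integrable under almost every $\theta'\in\Theta$. The likelihood ratio of $\theta$ to $\theta'$ is continuous in $\theta$, as an element of $L^2$ under $\theta'$, on a ball about $\theta'$ whose radius does not depend on $\theta'$. The bias of $\theta^{(\infty)}$ is therefore continuous on $\Theta$, and so it vanishes everywhere.

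It remains to bound the distance to $\tilde\theta$. Fix $\epsilon>0$. The pair $(\vartheta,t(X))$ has an exponential moment, and $t(X)$ determines $X$. Polynomials in this pair are therefore dense in $L^2$. Choose such a polynomial $\phi_\vartheta(X)$ with $\|\phi-\psi\|_*\le\epsilon$, and put
\[
\phi'_\theta=\phi_\theta-\E_\theta[\phi_\theta]+\big(I_p-\E_\theta[\phi_\theta s_\theta^T]\big)\cI(\theta)^{-1}s_\theta.
\]
This is the orthogonal projection of $\phi_\theta$, in $L^2(F_\theta)$, onto the affine space defined by the two moment conditions on $\psi_\theta$. Hence $\|\phi'-\psi\|_*\le\epsilon$.

We can write $\phi'_\theta=B'(\theta)\{t'(X)-\tau'(\theta)\}$, where $t'$ is a vector of monomials in $t$, $\tau'$ is its mean, and $B'$ is smooth. Also $B'D\tau'=\E_\theta[\phi'_\theta s_\theta^T]=I_p$. For large $n$, Lemma~\ref{lem:step} with $N=1$ gives an unbiased estimator equal to $\theta+n^{-1}\sum_i\phi'_\theta(X_i)$ up to $\cO(1/n)$ in $L^2$, uniformly in $\theta$. By the minimality of $\theta^{(\infty)}$,
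\[
\limsup_{n\to\infty}\sqrt n\,\|\theta^{(\infty)}-\tilde\theta\|_*\le\epsilon.
\]
Since $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Bj\"ork, J.-E. (1974). On extensions of holomorphic functions satisfying a polynomial growth condition on algebraic varieties in $\C^n$. \emph{Ann. Inst. Fourier} 24, 157--165.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
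\item Docquier, F. and Grauert, H. (1960). Levisches Problem und Rungescher Satz f\"ur Teilgebiete Steinscher Mannigfaltigkeiten. \emph{Math. Ann.} 140, 94--123.
\item Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.} 17, 440--442.
\item Drton, M. and Sullivant, S. (2007). Algebraic statistical models. \emph{Statist. Sinica} 17, 1273--1297.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 27--38.
\item Gouri\'eroux, C., Renault, E. and Touzi, N. (2000). Calibration by simulation for small sample bias correction. In \emph{Simulation-based Inference in Econometrics}. Cambridge University Press.
\item Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2020). Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757.
\item Guerrier, S., Karemera, M., Orso, S., Victoria-Feser, M.-P. and Zhang, Y. (2020b). A general approach for simulation-based bias correction in high dimensional settings. arXiv:2010.13687.
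\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
\item H\"ormander, L. (1967). Generators for some rings of analytic functions. \emph{Bull. Amer. Math. Soc.} 73, 943--949.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Kagan, A. M. and Palamodov, V. P. (1967). Incomplete exponential families and unbiased minimum variance estimates. I. \emph{Teor. Veroyatnost. i Primenen.} 12, 39--50.
\item Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
\item Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. arXiv:2011.03789.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
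\item Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. \emph{J. R. Stat. Soc. B} 57, 395--407.
\item Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. \emph{Amer. J. Math.} 73, 615--624.
\item Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.} 21, 1--13.
\item MacKinnon, J. G. and Smith, A. A. (1998). Approximate bias correction in econometrics. \emph{J. Econometrics} 85, 205--230.
\item Nacu, \c S. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer.
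\item Pfanzagl, J. (1993). Sequences of optimal unbiased estimators need not be asymptotically optimal. \emph{Scand. J. Statist.} 20, 73--76.
\item Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. \emph{Ann. Statist.} 5, 522--529.
\item Washio, Y., Morimoto, H. and Ikeda, N. (1956). Unbiased estimation based on sufficient statistics. \emph{Bull. Math. Statist.} 6, 69--93.
\item Zhang, Y., Ma, Y., Orso, S., Karemera, M., Victoria-Feser, M.-P. and Guerrier, S. (2022). Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907.
\item Zhang, Y., Ma, Y., Cai, T., He, X. and Guerrier, S. (2026). Calibrated estimation and inference for semiparametric regression models. arXiv:2605.08656.
\end{list}

\end{document}
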